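# Truncating the gradient in recursive self-organizing maps can cost a constant however weak the context

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-organizing maps for sequences and trees are usually trained by Hebbian learning. Hammer, Micheli, and Sperduti showed that this rule is a gradient descent from which the contributions of substructures have been removed. They argued that little is lost if the weight $\beta$ of the context is small, and asked whether the removal ever matters. We bound its effect from both sides for maps with two neurons, sequences of length at most two, and a context which stores the winner. The labels lie in $\mathbb R^n$, and their joint density is a Gaussian times an even polynomial of degree at most eight which is close to one in mean square. Training starts from optimal label weights, within $O(\beta)$ of the smallest cost. For small $\beta$ and large $n$ we construct data on which the mean Hebbian dynamic raises the cost permanently by at least a constant times $\min\{1,(3/2)^n\beta\}$. We also prove that it never raises the cost by more than a constant times $\min\{1,n16^n\beta\}$. Hence, for this class of data, a loss independent of $\beta$ first occurs in dimension $\Theta(\log(1/\beta))$. The bounds cover vector quantization, neural gas, and the self-organizing map. The lower bound also holds, with high probability, for the online algorithm with small decreasing learning rates on a suitable finite training set.

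## 1 Introduction

Self-organizing learning rules are attractive because each step only moves a few weights towards the current input. For vectorial data, such rules often minimize a cost function. Vector quantization (VQ) and neural gas (NG) are stochastic gradient methods [12]. The original self-organizing map (SOM) is not [3], but it becomes one after a small change in the definition of the winner [9].

Models such as the recursive SOM [18] and the SOM for structured data (SOMSD) [5] extend these rules to sequences and trees. Each neuron compares both the current label and a representation of the substructures with its weights, and the second comparison is scaled by a factor $\beta$. Hammer, Micheli, and Sperduti [6] placed these models in a common framework and computed the exact gradients of their cost functions; see also [7, 8]. They found that Hebbian learning omits the terms which describe how the representations of substructures depend on the weights. Since these terms carry a factor $\beta$, they regarded the rule as an approximate gradient descent. Their closing list of problems asks whether the two methods ever give different results. Later theory has treated, among other things, the capacity of the models [8] and the contractivity of a map with fixed weights [16]. We know of no bound on the cost which is lost through the truncation.

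Truncated gradients are known to misbehave in other settings. Truncated backpropagation through time can diverge [14], and self-predictive learning with a stopped gradient can worsen its objective if the transition matrix is not symmetric [15]. These examples do not concern a truncation error which tends to zero. For a small bias, general results control the limiting behavior of a gradient method by a power of the bias, with constants that depend on the objective [1, 13]. This suggests that a recursive map which starts with good weights remains good if $\beta$ is small.

We show how far this is true. We consider two neurons with a winner-based context, sequences of length at most two, and polynomial perturbations of Gaussian labels. The map starts within $O(\beta)$ of the optimum, so an exact gradient flow would stay there. For small $\beta$ and large $n$, the worst increase of the cost under the mean Hebbian dynamic in dimension at most $n$ lies between constant multiples of

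$$\min\{1,(3/2)^n\beta\}\qquad\text{and}\qquad\min\{1,n16^n\beta\}.$$

Thus the approximation is valid for fixed data of this kind, but its error is amplified exponentially in the dimension. In dimension $O(\log(1/\beta))$, a context term whose entire contribution to the cost is $O(\beta)$ can raise the quantization error of the labels by a constant.

The lower bound uses a cost function with an exponentially long valley. Valleys of this kind occur in Nesterov's Chebyshev–Rosenbrock function (see [4]), and they are related to the counterexamples to Sard's theorem of Whitney [19] and Kupka [11]. Our contribution is to realize such a valley as a quantization error and to make the truncation drive the map up along it. The upper bound rests on a quantitative Sard lemma in the manner of Yomdin [20], which we prove by the method of D'Acunto and Kurdyka [2].

We first define the model and reduce its dynamic to a motion on a sphere. We then prove the upper and the lower bound, and finally pass to finite training sets.

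## 2 Hebbian learning and its cost function

Denote the empty tree by $\xi$. We draw a pair of labels $(a,b)\in\mathbb R^n\times\mathbb R^n$ and present either the tree $a(b(\xi))$ or its subtree $b(\xi)$, each with probability $1/2$. Write $x$ for the root label of the presented pattern, $R\in\mathbb R^q$ for the representation of its subtree, and $\mathbb E$ for the expectation.

Neuron $j\in\{1,2\}$ has a label weight $w_j\in\mathbb R^n$ and a context weight $c_j\in\mathbb R^q$. Its activation is

$$d_j=|x-w_j|^2+\beta|R-c_j|^2 .$$

Put $\sigma=1$ if $d_1\le d_2$ and $\sigma=-1$ otherwise. The empty tree has a fixed representation $r_\xi$. Any other tree is represented by one of two distinct vectors, according to its winner. For two neurons this covers the lattice index of SOMSD and the unary and rank codes of [6]. After a translation and a rescaling, which multiplies $\beta$ by a fixed factor, the two vectors are $\pm e$ with $|e|=1$.

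A Hebbian step with learning rate $\eta$ is

$$w_j:=w_j+\eta(1\pm\kappa\sigma)(x-w_j),\qquad c_j:=c_j+\eta\omega(1\pm\kappa\sigma)(R-c_j),$$

with the upper sign for $j=1$. The choice $\kappa=1$ gives VQ. The choice $0<\kappa<1$ gives NG and both versions of SOM, which coincide for two neurons. We allow every $\omega\in(0,1]$, since Section 4 of [6] uses $\omega=1$ and Section 5 uses $\omega=\beta$. The cost function of [6] becomes

$$\mathcal E_\beta=\tfrac14\,\mathbb E\big[(1+\kappa)\min(d_1,d_2)+(1-\kappa)\max(d_1,d_2)\big].$$

In particular, $\mathcal E_0$ is the ordinary quantization error of the labels.

Let $\mathbb E_G$ denote the standard Gaussian expectation, and fix a sufficiently small absolute constant $\varepsilon_0>0$.

**Definition 2.1** *A distribution of $(a,b)$ is* admissible *if its density $p$ with respect to the standard Gaussian measure is a polynomial of degree at most $8$ with $p(-a,-b)=p(a,b)$ and $\mathbb E_G(p-1)^2\le\varepsilon_0^2$.*

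We describe a map by $\Theta=(w,z,c,y)$, where $w_{1,2}=z\pm w$ and $c_{1,2}=y\pm c$. Then

$$\sigma=\operatorname{sgn}\big(w\cdot(x-z)+\beta\,c\cdot(R-y)\big).$$

For admissible data $\mathbb Ex=0$, so the mean update $\dot\Theta=H(\Theta)$ reads

$$\begin{aligned}
\dot w&=\kappa\mathbb E[\sigma x]-\kappa\mathbb E[\sigma]z-w,&\qquad \dot z&=-z-\kappa\mathbb E[\sigma]w,\\
\dot c&=\omega\big(\kappa\mathbb E[\sigma R]-\kappa\mathbb E[\sigma]y-c\big),&\qquad \dot y&=\omega\big(\mathbb E[R]-\kappa\mathbb E[\sigma]c-y\big).
\end{aligned}\tag{1}$$

**Definition 2.2** *A map is an* optimal start *if its label weights minimize $\mathcal E_0$ and its context weights are stationary for (1) at $\beta=0$. A* Hebbian trajectory *is an absolutely continuous curve $\Theta(t)$ which begins at an optimal start and satisfies $|\dot\Theta-H(\Theta)|\le\omega\beta^2$ almost everywhere.*

The solutions of (1) from optimal starts are Hebbian trajectories. The tolerance will absorb the sampling error in Section 6.

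Throughout, $C$ and the constants in $O(\cdot)$ depend at most on $\kappa$ and $r_\xi$. They do not depend on $n$, $\beta$, $\omega$, the time, or the admissible distribution. We assume $0<\beta\le\beta_0$, where $\beta_0$ is a sufficiently small constant of the same kind.

Note that the cost is monotone in both activations. Therefore

$$\mathcal E_0\le\mathcal E_\beta\ \text{ always},\qquad \mathcal E_\beta\le\mathcal E_0+O(\beta)\ \text{ if the contexts are }O(1).\tag{2}$$

An optimal start is thus within $O(\beta)$ of $\inf\mathcal E_\beta$, and every method which descends on $\mathcal E_\beta$ preserves this property.

## 3 The dynamic near an optimal map

Write $w=ru$ with $r>0$ and $|u|=1$, and let $\nabla$ be the gradient on the unit sphere. Define

$$h(u)=\mathbb E|u\cdot x|,\qquad h_0=\sqrt{2/\pi}.$$

The Cauchy–Schwarz inequality gives $|h-h_0|\le\varepsilon_0$. The density of $u\cdot x$ is the Gaussian density times an even polynomial of degree at most $8$, whose coefficients differ from those of $1$ by $O(\varepsilon_0)$. Hence it is bounded by a number $\bar q=(2\pi)^{-1/2}+O(\varepsilon_0)$.

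Let $\mathrm{He}_\nu$ be the monic Hermite polynomial with multi-index $\nu$. For $|\nu|=2l\ge2$, Gaussian integration by parts yields

$$\mathbb E_G\big[|u\cdot x|\,\mathrm{He}_\nu(x)\big]=\mu_{2l}\,u^\nu,\qquad \mu_{2l}=(-1)^{l-1}(2l-3)!!\;h_0 ,\tag{3}$$

where $(-1)!!=1$. So $h$ agrees on the sphere with a polynomial of degree at most $8$.

**Lemma 3.1** *For admissible data,*

$$\mathcal E_0\ge\tfrac12\mathbb E|x|^2-\tfrac12\kappa^2h(u)^2 .$$

*The minimizers of $\mathcal E_0$ are exactly the label weights with $z=0$, $h(u)=\max h$, and $r=\kappa h(u)$.*

**Proof.** Put $X=u\cdot x$, $g(s)=\mathbb E|X-s|$, and $h=h(u)$. Expanding the squares gives

$$\mathcal E_0=\tfrac12\big(\mathbb E|x|^2+|z|^2+r^2\big)-\kappa r\,g(u\cdot z).\tag{4}$$

We claim that $g(s)^2<h^2+s^2$ for $s\ne0$. The function $g$ is even and $g''\le2\bar q$, so $g(s)\le h+\bar qs^2$. This proves the claim for $|s|\le1$, because $2h\bar q+\bar q^2=5/(2\pi)+O(\varepsilon_0)<1$.

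For $s\ge1$ we have $g(s)=s+2\mathbb E(X-s)_+$. Since $4s(X-s)\le X^2$,

$$g(s)^2-s^2\le\mathbb E[X^2;X>1]+4\big(\mathbb E(X-1)_+\big)^2\le0.43+O(\varepsilon_0)<h^2 .$$

Completing the square in $r$ in (4) now proves both assertions. The case $w=0$ has cost at least $\frac12\mathbb E|x|^2$ and is not optimal. □

The order of the two labels enters the dynamic through

$$f(u)=\mathbb E[\operatorname{sgn}(u\cdot a)\operatorname{sgn}(u\cdot b)],\qquad D(u)=q_u(0)\,\mathbb E[a\operatorname{sgn}(u\cdot b)\mid u\cdot a=0],$$

where $q_u$ is the density of $u\cdot a$. The vector $D(u)$ is orthogonal to $u$. At an optimal start, $c=\kappa f(u)e/2$ and $y=r_\xi/2$.

**Lemma 3.2** *There is a constant $K$ such that, for admissible data, every Hebbian trajectory stays in the compact set*

$$\mathcal K=\big\{\,|r/\kappa-h_0|\le2\varepsilon_0,\ \ |z|\le K\beta,\ \ |c|,|y|\le2\max(1,|r_\xi|)\,\big\}.$$

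*Moreover, $|D|=O(1)$, and almost everywhere*

$$\begin{aligned}
\dot r&=\kappa h(u)-r+O(\beta^2),\\
\dot u&=\frac\kappa r\Big(\nabla h(u)+\frac\beta r\,(c\cdot e)\,D(u)+O(\beta^2)\Big),\\
\dot c&=\omega\big(\tfrac12\kappa f(u)e-c+O(\beta)\big).
\end{aligned}\tag{5}$$

**Proof.** The winner of the subtree is given by $\sigma_b=\operatorname{sgn}(u\cdot b-\tau_0)$, and that of the whole tree by $\operatorname{sgn}(u\cdot a-\tau_{\sigma_b})$, where

$$\tau_0=u\cdot z-\frac\beta r\,c\cdot(r_\xi-y),\qquad \tau_\pm=u\cdot z-\frac\beta r\,c\cdot(\pm e-y).$$

Regard the expectations in (1) as functions of $\tau=(\tau_0,\tau_+,\tau_-)$.

We first show that their derivatives of order at most two are $O(1)$ in Euclidean norm. The component along any unit vector $\ell$ is a combination of a bounded number of Gaussian integrals over quadrants in the variables $(u\cdot a,u\cdot b)$, with corners given by $\tau$. Each integrand is the Gaussian conditional expectation of $p$, $(\ell\cdot a)p$, or $(\ell\cdot b)p$ given these two variables. It is a polynomial of degree at most $9$ in two variables.

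The $L^2$ norm of this polynomial is $O(1)$, by Hölder's inequality and the hypercontractive bound $\|p\|_4\le3^4\|p\|_2$ for polynomials of degree at most $8$ [10]. Hence its coefficients are $O(1)$, which proves the bound on the derivatives. The same representation shows that $H$ is smooth for $w\ne0$.

At $\tau=0$ we have

$$\mathbb E\sigma=0,\qquad \mathbb E[\sigma R]=\tfrac12f(u)e,\qquad \mathbb E[\sigma x]=h(u)u+\nabla h(u).$$

Since $p$ is even, $\mathbb E[a\mid u\cdot a=0]=\mathbb E[b\mid u\cdot b=0]=0$. Consequently the derivatives of $\mathbb E[\sigma x]$ at $\tau=0$ with respect to $\tau_0,\tau_+,\tau_-$ are $0$, $-D/2$, $D/2$. Thus $|D|=O(1)$ and

$$\mathbb E[\sigma x]=h(u)u+\nabla h(u)+\frac\beta r(c\cdot e)D(u)+O(|\tau|^2).$$

In $\mathcal K$ we have $|\tau|=O(\beta)$, and (5) follows.

It remains to prove that a trajectory cannot leave $\mathcal K$. Comparison with the case in which all thresholds equal $u\cdot z$ gives $|\mathbb E\sigma|\le2\bar q|z|+O(\beta)$, with a constant independent of $K$. Since $2\kappa r\bar q\le2/\pi+O(\varepsilon_0)\le3/4$, we obtain

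$$\frac{d}{dt}|z|\le-\tfrac14|z|+O(\beta).$$

For large $K$ this is negative near $|z|=K\beta$. For small $\beta$, the equation for $r$ points inwards near both ends of its interval. The equations for $c$ and $y$ in (1) point inwards near their bounds, because $|R|\le\max(1,|r_\xi|)$ and $\mathbb E\sigma=O(\beta)$. □

## 4 An upper bound on the loss

By (5), the map can only get worse at points where $\nabla h$ is small. We therefore estimate how many values $h$ can take at such points.

**Lemma 4.1** *Let $P$ be a polynomial of degree at most $8$ on $\mathbb R^n$, $n\ge2$, and let $\vartheta>0$. The set of values which $P$ takes at points of the unit sphere with $|\nabla P|\le\vartheta$ has Lebesgue measure at most $8n16^n\vartheta$.*

**Proof.** Write $\nabla_0$ for the Euclidean gradient. The polynomial $G=|\nabla_0P|^2-(u\cdot\nabla_0P)^2$ has degree at most $16$ and equals $|\nabla P|^2$ on the sphere. By Sard's theorem we can choose $\ell\in\mathbb R^n$ with $|\ell|\le\vartheta^2$ such that

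$$\nabla_0G(u)+\ell=\alpha_1\nabla_0P(u)+\alpha_2u,\qquad |u|^2=1$$

is a regular system in $(u,\alpha_1,\alpha_2)$. Its solutions form a smooth curve $\Gamma$.

For almost every $s$, the solutions with $u_i=s$ are nondegenerate, so by Bézout's theorem there are at most $2\cdot16^n$ of them. Integrating over $s\in[-1,1]$ and summing over $i$ shows that the projection of $\Gamma$ to the sphere has length at most $4n16^n$.

Now take a regular value of $P$ on the sphere which is attained at a point with $|\nabla P|\le\vartheta$. A minimizer of $G(u)+\ell\cdot u$ on this level set lies in the projection of $\Gamma$ and satisfies $G\le3\vartheta^2$. On the part of the projection where this inequality holds, $P$ changes at rate at most $2\vartheta$ per unit length. Since the critical values have measure zero, the bound follows. □

**Theorem 4.2** *For $\beta\le\beta_0$, every admissible distribution in dimension $n$, and every Hebbian trajectory,*

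$$\sup_{t\ge0}\mathcal E_\beta(\Theta(t))-\inf\mathcal E_\beta\le C\min\{1,n16^n\beta\}.$$

**Proof.** Put $\Lambda=\max h-\inf_th(u(t))$, so that $\Lambda\le2\varepsilon_0$. If $n=1$, then $\Lambda=0$. Otherwise, (5) shows that $h(u(t))$ increases strictly wherever $|\nabla h|>C\beta$. Each level between $\inf_th(u(t))$ and $\max h$ is therefore first reached at a point with $|\nabla h|\le C\beta$. Lemma 4.1 gives $\Lambda=O(n16^n\beta)$.

The equation for $r$ implies $|r-\kappa\max h|\le\Lambda+O(\beta^2)$ at all times. Using $g(s)\ge g(0)$ and $|z|=O(\beta)$ in (4), we find $\mathcal E_0(\Theta(t))-\min\mathcal E_0=O(\Lambda+\beta^2)$. Now apply (2). □

## 5 A lower bound on the loss

We now show that the exponential factor is necessary. The idea is to arrange the coordinates of $u$ as a train of gears. Each gear is a circle in its own plane, and the quantization error forces it to turn three times as fast as its predecessor. Turning the first gear by a fixed angle increases the cost. The Hebbian rule applies a weak torque to the last gear, and the train multiplies this torque by a power of three.

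**Theorem 5.1** *There are constants $n_0$, $\beta_0$, and $C$ with the following property. For $n\ge n_0$ and $0<\beta\le\beta_0$ there is an admissible distribution in dimension at most $n$ such that every Hebbian trajectory, for every $\omega\in(0,1]$, satisfies*

$$\liminf_{t\to\infty}\mathcal E_\beta(\Theta(t))\ge\mathcal E_\beta(\Theta(0))+C^{-1}\min\{1,(3/2)^n\beta\}.$$

The proof occupies the following four subsections.

### The data

We work in dimension $n_m=2m+3$ and write $u=(u_0,\dots,u_m,u_*)\in\mathbb C^{m+1}\times\mathbb R$. Put

$$\lambda=\tfrac9{10},\qquad\rho_j=\tfrac14\lambda^j,\qquad A_j=A\lambda^{9j},\qquad\varepsilon=n_m^{-2},$$

$$Q=\frac{\beta\varepsilon^2\rho_m^2}{\pi^2h_0},\qquad F=\frac Q{\rho_m},\qquad\delta=3^mQ .$$

Here $Q$ will be the torque on the last gear, $F$ the corresponding force, and $\delta$ the order of the loss. We choose small constants $A$ and $b_0$, then a small constant $\delta_0$, and then a large constant $m_0$. We assume $m\ge m_0$ and $\delta\le\delta_0$.

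The ratio $\delta/\beta$ is a constant multiple of $2.43^m/n_m^4$. In particular $\beta\le2^{-m}$, and both $\beta/\delta$ and $\beta^2/F$ are as small as we wish if $m_0$ is large. Since $3\lambda^{10}>1$, we also have

$$3^{-j}\le A_j/A,\qquad F\le C\delta A_m.\tag{6}$$

With $\zeta_j=u_j/\rho_j$, define the even polynomial

$$U(u)=\sum_{j=0}^mA_j\big(|\zeta_j|^4-1\big)^2+\sum_{j=1}^mA_j\big|\zeta_j-\zeta_{j-1}^3\big|^2+\delta\,\big|\zeta_0^2-1\big|^2 .$$

Write $U=\sum_\nu U_\nu u^\nu$ in real coordinates and put

$$k=-\sum_{\nu\ne0}U_\nu\mathrm{He}_\nu/\mu_{|\nu|}.$$

Let $B_j=A_j\rho_j^{-8}=4^8A\lambda^j$. Since $\mu_8<0$, the part of $k(x)$ of degree $8$ is a fixed positive multiple of $\sum_jB_j|x_j|^8$. The remainder is a sum of polynomials of degree at most $6$. The $j$th of these involves only the planes $j-1$ and $j$ and has coefficients $O(B_j)$. Hence

$$k(x)\ge\sum_jB_j\big(C^{-1}|x_j|^8-C|x_j|^6-C\big)\ge-O(A),\qquad \|k\|_2=O(A),$$

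with constants independent of $A$ and $m$.

Let $J$ be multiplication by $i$ in the plane $m$ and zero on the other coordinates. Define

$$p(a,b)=1+k(a)+k(b)+\varepsilon\big(a\cdot(I+J)b+|a|^2+|b|^2-2n_m\big).$$

The last bracket has Gaussian mean zero, is at least $-2n_m$, and has $L^2$ norm $O(\sqrt{n_m})$. For small $A$ and large $m_0$, therefore, $p$ is a positive admissible density.

By (3), $h$ equals a constant minus $U$ on the sphere. Only the term $\varepsilon\,a\cdot(I+J)b$ is odd in $b$, so only this term contributes to $f$ and $D$. Using $\mathbb E_G[b\operatorname{sgn}(u\cdot b)]=h_0u$ and $u\cdot Ju=0$, we obtain

$$f(u)=\frac{2\varepsilon}\pi,\qquad D(u)=\frac\varepsilon\pi Ju .$$

Since $f$ is constant, the last equation of (5) gives $c=\kappa\varepsilon e/\pi+O(\beta)$ at all times. We absorb the factor $\kappa/r\in[1,2]$ in (5) by a change of time. Then

$$\dot u=-\nabla U+\frac{\beta\kappa\varepsilon^2}{\pi^2r}\,Ju+O(\beta^2).\tag{7}$$

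By Lemma 3.1 the trajectory starts at a zero of $U$, where all $\zeta_j$ equal $1$ or all equal $-1$.

### Coordinates along the valley

Write $\zeta_j=(1+s_j)\exp(i\varphi_j)$ with real angles $\varphi_j$, and put

$$\theta_j=3\varphi_{j-1}-\varphi_j,\qquad\psi=3^{-m}\varphi_m,\qquad v=(s_0,\dots,s_m,\theta_1,\dots,\theta_m).$$

Then

$$\varphi_j=3^j\psi+\sum_{l>j}3^{j-l}\theta_l .$$

Let $\mathcal B$ be the box $|v|_\infty\le b_0$. On this box $\sum_j|u_j|^2\le1/2$ and $|\varphi_0-\psi|\le b_0/2$. With the sign of $u_*$ fixed, $(\psi,v)\in\mathbb R\times\mathcal B$ are local coordinates on the sphere, and we lift the trajectory to them. As $U$ has period $\pi$ in $\psi$, we may assume that it starts at $(0,0)$.

The displayed formula for $\varphi_j$ gives three estimates:

- The differential of $v\mapsto u$ has norm $O(1)$. Hence the vector $\nabla_vU$ of partial derivatives satisfies $|\nabla_vU|\le C|\nabla U|$.
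- The vector field $Y=3^{-m}\partial_\psi$ turns plane $j$ at angular speed $3^{j-m}$. Hence $|Y|\le2\rho_m$.
- We have $\nabla\varphi_m=Ju/|u_m|^2$. Hence $|\nabla\varphi_m|\le2/\rho_m$.

The middle term of (7) equals $Q\,(\kappa h_0/r)(1+s_m)^2\nabla\varphi_m$. The two factors after $Q$ are close to one, because $\varepsilon_0$ and $b_0$ are small. As long as $v\in\mathcal B$, we therefore have

$$\dot u=-\nabla U+Q\nabla\varphi_m+\text{error},\qquad|\text{error}|\le F/8.\tag{8}$$

Only the last term of $U$ depends on $\psi$. It equals

$$\delta\big((1+s_0)^2-1\big)^2+4\delta(1+s_0)^2\sin^2\varphi_0.\tag{9}$$

### The gears do not slip

We first show that $U(\psi,\cdot)$ is strongly convex on $\mathcal B$. The two sums in $U$ vanish at $v=0$ together with their gradient, and their quadratic part is

$$\sum_{j=0}^m16A_js_j^2+\sum_{j=1}^mA_j\big((s_j-3s_{j-1})^2+\theta_j^2\big).$$

Consider a row of their Hessian at $v=0$ which belongs to $s_j$ or $\theta_j$. Its diagonal entry exceeds the sum of the absolute values of its other entries by at least $2A_j$. On $\mathcal B$, a bounded number of entries of this row change, each by $O(b_0A_j)$.

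The term (9) adds $O(\delta3^{-j})$ to the absolute sum of this row, and $O(\delta3^{-j})$ to the corresponding first derivative. By (6), for small $b_0$ and $\delta_0$ we obtain two facts. The Hessian of $U(\psi,\cdot)$ is diagonally dominant on $\mathcal B$, with margin at least $A_j$ in the rows of $s_j$ and $\theta_j$. The corresponding first derivatives at $v=0$ have absolute value at most $A_jb_0/2$.

In particular, the Hessian is at least $A_mI$. Let $v^*(\psi)$ be the minimizer on $\mathcal B$. If $v^*\ne0$, take a coordinate of $v^*$ of largest absolute value, belonging to gear $j$. Integrating the Hessian from $0$ to $v^*$ shows that the derivative of $U$ in the outward direction of this coordinate is at least $A_j(|v^*|_\infty-b_0/2)$. It cannot be positive at a minimizer, so $|v^*|_\infty\le b_0/2$.

Put $W(\psi)=U(\psi,v^*(\psi))$ and $\Delta=U-W(\psi)$. Strong convexity gives

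$$\tfrac12A_m|v-v^*|^2\le\Delta\le\frac{|\nabla_vU|^2}{2A_m}\le\frac{C|\nabla U|^2}{A_m}.$$

Thus $\Delta\ge A_mb_0^2/8$ on the boundary of $\mathcal B$.

By (9), $W$ has Lipschitz constant $O(\delta)$. As a function of the point on the sphere, $W(\psi)$ therefore has gradient $O(\delta3^{-m}/\rho_m)=O(F)$. It follows from (8) that

$$\dot\Delta\le-|\nabla U|^2+CF|\nabla U|+CF^2\le-\frac{A_m}{C'}\,\Delta+C'F^2 .$$

Since $\Delta(0)=0$, this and (6) yield $\Delta\le CF^2/A_m\le C\delta^2A_m$. For small $\delta_0$ the bound is less than both $A_mb_0^2/8$ and $\delta/1000$. So the trajectory never reaches the boundary of $\mathcal B$, and at all times

$$0\le U\le U(\psi,0)+\Delta\le4\delta\psi^2+\delta/1000.\tag{10}$$

### The climb

Define $V=U-Q\varphi_m=U-\delta\psi$. By (8), the trajectory follows $-\nabla V$ up to an error of at most $F/8$. By (9),

$$\nabla V\cdot Y=Q\big(4(1+s_0)^2\sin2\varphi_0-1\big).$$

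For small $b_0$, the bracket is at most $-1/2$ if $\psi\in[-1,1/20]$ and at least $1/2$ if $\psi\in[1/4,1]$. In both cases $|\nabla V|\ge Q/(4\rho_m)=F/4$. Consequently

$$\dot V\le-F^2/32\qquad\text{whenever }\psi\in[-1,\tfrac1{20}]\cup[\tfrac14,1].\tag{11}$$

We draw three conclusions, using $V\ge-\delta\psi$.

1. *The angle $\psi$ reaches $1/20$.* Initially $V=0$. Until $\psi$ reaches $1/20$, (11) keeps $V\le0$ and hence $\psi\ge0$. During this time $V\ge-\delta/20$ and $V$ decreases at a fixed rate, so the time is finite.

2. *Afterwards $\psi\ge1/30$.* Whenever $\psi=1/20$, (10) gives $V\le-0.039\,\delta$. During any excursion below $1/20$ the function $V$ decreases, so $\psi\ge-V/\delta\ge0.039$.

3. *The angle $\psi$ never reaches $1$.* Whenever $\psi=1/4$, (10) gives $V\le\delta/1000$. At $\psi=1$, (9) gives $V>\delta$. By (11), the trajectory cannot pass from the first value to the second.

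Thus $\psi\in[1/30,1]$ from some time on. For small $b_0$, (9) then gives $U\ge\delta/300$. By Lemma 3.1 and (2),

$$\mathcal E_\beta(\Theta(t))\ge\min\mathcal E_0+\tfrac12\kappa^2\big((\max h)^2-h(u(t))^2\big)\ge\mathcal E_\beta(\Theta(0))-O(\beta)+\frac{\kappa^2\delta}{600}.$$

For large $m_0$ the increase is at least $\kappa^2\delta/1200$.

Finally, given $n\ge n_0:=2m_0+3$, let $m\ge m_0$ be the largest integer with $n_m\le n$ and $\delta\le\delta_0$. It exists if $\beta_0$ is small. Increasing $m$ by one multiplies $\delta$ by less than $3$. Hence either $\delta\ge\delta_0/3$ or $n_m\ge n-1$. In the second case $\delta\ge C^{-1}(3/2)^n\beta$, because $\sqrt{2.43}>3/2$. This proves Theorem 5.1. □

Note that Theorems 4.2 and 5.1 together determine the dimension needed for a loss which does not vanish with $\beta$. For admissible data, dimension $O(\log(1/\beta))$ suffices, and dimension $o(\log(1/\beta))$ does not.

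## 6 Finite training sets

The framework of [6] uses a finite training set which contains all subtrees of its members. The lower bound persists in this setting. Denote by $\widehat{\mathcal E}_\beta$ the cost for the uniform distribution on such a set.

**Theorem 6.1** *Let $n\ge n_0$, $0<\beta\le\beta_0$, $\omega\in(0,1]$, and $\gamma\in(0,1)$. There are a finite training set which is closed under subtrees and has labels of dimension at most $n$, an initial map $\Theta_0$, and a number $\eta_*>0$ with the following property. Assume patterns are drawn independently and uniformly, and the positive learning rates satisfy $\sum_i\eta_i=\infty$ and $\sum_i\eta_i^2\le\eta_*$. Then, with probability at least $1-\gamma$, the Hebbian iterates satisfy*

$$\liminf_{i\to\infty}\widehat{\mathcal E}_\beta(\Theta_i)\ge\widehat{\mathcal E}_\beta(\Theta_0)+C^{-1}\min\{1,(3/2)^n\beta\}.$$

**Proof.** Take the distribution of Theorem 5.1 and an optimal start $\Theta_0$. Let $\mathcal K'$ be a compact neighborhood of $\mathcal K$ on which $w\ne0$, and let $\vartheta>0$ be small.

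Draw independent pairs $(a,b)$ and include both patterns of each pair in the training set. The update and the cost of a pattern are polynomials of degree at most two in the labels on each of a bounded number of intersections of half-spaces. Their coefficients are bounded on $\mathcal K'$. These functions form Vapnik–Chervonenkis classes with integrable envelopes, so their empirical means converge uniformly, almost surely [17]. We can therefore fix a training set whose mean update $\widehat H$ and cost satisfy

$$|\widehat H-H|\le\omega\beta^2/2,\qquad|\widehat{\mathcal E}_\beta-\mathcal E_\beta|\le\vartheta\qquad\text{on }\mathcal K'.$$

Stop the algorithm if it leaves $\mathcal K'$. Until then,

$$\Theta_{i+1}=\Theta_i+\eta_i\widehat H(\Theta_i)+M_{i+1}-M_i,$$

where $M_i$ is a martingale with $M_0=0$ and increments bounded by a fixed multiple of $\eta_i$. For small $\eta_*$, Doob's inequality gives $\sup_i|M_i|\le\vartheta$ with probability at least $1-\gamma$.

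On this event, interpolate the points $\Theta_i-M_i$ linearly over time intervals of length $\eta_i$. On the $i$th interval the curve has derivative $\widehat H(\Theta_i)$, and for small $\eta_*$ it is within $2\vartheta$ of $\Theta_i$. Since $H$ is uniformly continuous on $\mathcal K'$, the curve is a Hebbian trajectory if $\vartheta$ is small. By Lemma 3.2 it stays in $\mathcal K$, so the algorithm is never stopped. The curve is defined for all times because $\sum_i\eta_i=\infty$. Theorem 5.1 and the uniform continuity of $\mathcal E_\beta$ on $\mathcal K'$ now give the assertion, with $C$ doubled. □

Note that the example extends to trees of any fan-out. The additional children are empty, and the corresponding context weights are initialized to $r_\xi$, where they remain.

## 7 Discussion

We have shown that Hebbian learning and exact gradient descent can lead to substantially different maps for arbitrarily small context weights. The example needs only two neurons and a single recursive step. The rule adds a force of order at most $\beta$ to the gradient of the label error. This force is not a gradient, so it can do work along the entire length of a valley. For admissible data the total loss is at most $\beta$ times an exponential in the dimension, and the gear train attains a loss of this form. A guarantee which depends only on $\beta$ and tends to zero with $\beta$ is therefore impossible.

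The data are constructed for this purpose, the constants are small, and the learning rates in Theorem 6.1 depend on the example. We make no claim about typical training runs. Several questions remain:

- What is the correct base of the exponential between $3/2$ and $16$?
- Can a constant loss occur in a fixed dimension if the degree of the density is not restricted?
- Does the lower bound hold for the recursive SOM, whose context is a smooth function of all activations?
- Which upper bound holds for more neurons and deeper trees?
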